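# Sharp convergence radius of a Hummel-Seebeck type method at a locally unique solution

Claude

*Autonomous unpublished manuscript*

**Radio de convergencia óptimo de un método tipo Hummel-Seebeck en una solución localmente única**

**Abstract.** We study a Hummel-Seebeck type method for the inclusion $0\in f(x)+F(x)$ in Banach spaces. We assume that $\nabla^2f$ is Hölder continuous with constant $K$ and exponent $\alpha$ and that $(f+F)^{-1}$ is $M$-pseudo-Lipschitz, both on large enough neighborhoods of a solution. If the solution is locally unique, or $\alpha=1$, or the range space is $C(T)$ with the maximum norm, we find the exact worst-case error of one step and the exact convergence radius $R$ in terms of $M$, $K$ and $\alpha$. Beyond this radius the first iterate may not exist. In the remaining case we obtain a radius larger than $4R/5$. For finite-dimensional problems with a single-valued Lipschitz inverse we also find the exact radius, which exceeds $R$ when $\alpha<1$.

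*Key words and phrases.* Variational inclusions, pseudo-Lipschitz mappings, Hölder condition, convergence radius, best constants.

*2020 Mathematics Subject Classification.* 47H04, 49J53, 65J15.

**Resumen.** Estudiamos un método tipo Hummel-Seebeck para $0\in f(x)+F(x)$ cuando $\nabla^2f$ es Hölder de exponente $\alpha$ y $(f+F)^{-1}$ es pseudo-Lipschitz, en vecindades suficientemente grandes de una solución. Si la solución es localmente única, o $\alpha=1$, o el espacio de llegada es $C(T)$, hallamos el error exacto de un paso en el peor caso y el radio exacto de convergencia $R$. En el caso restante obtenemos un radio mayor que $4R/5$. En dimensión finita y con inversa univaluada y Lipschitz, hallamos también el radio exacto, que supera a $R$ si $\alpha<1$.

*Palabras y frases clave.* Inclusiones variacionales, pseudo-Lipschitz, condición de Hölder, radio de convergencia, constantes óptimas.

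## 1. Introduction

Jean-Alexis [11] derived from an expansion of Hummel and Seebeck [10] the implicit method

$$0\in f(x_k)+\tfrac12\big(\nabla f(x_k)+\nabla f(x_{k+1})\big)(x_{k+1}-x_k)+F(x_{k+1}) \tag{1}$$

for approximating a solution $x^*$ of

$$0\in f(x)+F(x). \tag{2}$$

Here $X$ and $Y$ are real Banach spaces, $f:X\to Y$ is a function, and $F:X\to2^Y$ has closed graph. Cubic convergence was proved in [11] and stability in [8]. Jean-Alexis and Pietrus [12] then assumed that $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ and that, for some $K>0$ and $\alpha\in(0,1]$,

$$\|\nabla^2f(x)-\nabla^2f(x')\|\le K\|x-x'\|^\alpha,\qquad x,x'\in\Omega, \tag{3}$$

where $\Omega$ is a neighborhood of $x^*$. For each $c>\frac{MK(\alpha+4)}{2(\alpha+1)(\alpha+2)}$, with $M$ a pseudo-Lipschitz constant, they found $\delta>0$ such that every $x_0$ within distance $\delta$ of $x^*$ starts a sequence (1) with

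$$\|x_{k+1}-x^*\|\le c\,\|x_k-x^*\|^{\alpha+2}. \tag{4}$$

Related results are known under semistability in finite dimension [3, 4], for multipoint formulas [5], for multipoint formulas under $\omega$-conditions and center conditions [1], and for a Josephy-Halley method [16]. For Newton's method the best radius is known: see [18] for equations and [7] for strongly regular inclusions. As far as we know, the best pairs $(c,\delta)$ have not been determined for (1).

The purpose of this paper is to determine them in terms of $M$, $K$ and $\alpha$. We assume that the hypotheses hold on large enough neighborhoods, as specified in (7). Suppose that $x^*$ is locally unique, or that $\alpha=1$, or that $Y$ is a space $C(T)$. We show that the worst-case error after one step from distance $d$ is the least root $t\ge0$ of

$$t=\frac{MK}{4(\alpha+2)}(d+t)^{\alpha+2},$$

and that the convergence radius is exactly

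$$R=\frac{\alpha+3}{2(\alpha+2)}\left(\frac{2(\alpha+1)}{MK}\right)^{\frac1{\alpha+1}}. \tag{5}$$

The radius is limited by the solvability of the implicit step: from any distance larger than $R$, the first iterate may fail to exist. Optimality is meant over the class of inclusions with the given constants; a particular $F$ may allow more.

Under the hypotheses of [12] alone, we lower the threshold for $c$ to $MK/(4(\alpha+2))$, which is optimal and is smaller by a factor between 5 and 8. We also obtain a radius larger than $4R/5$. The exact radius remains open when none of the three conditions above holds. Finally, for finite-dimensional problems with a single-valued Lipschitz inverse we find a second exact radius, which coincides with $R$ only for $\alpha=1$.

We write $\mathbb B_r(x)$ for the closed ball of center $x$ and radius $r$, and $e(C,A)=\sup_{x\in C}\operatorname{dist}(x,A)$ for the excess, with $\operatorname{dist}(x,\emptyset)=\infty$. Put $G=f+F$. Following Aubin [2], $G^{-1}$ is $M$-pseudo-Lipschitz around $(0,x^*)$ if, for some $a,b>0$,

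$$e\big(G^{-1}(y)\cap\mathbb B_a(x^*),\,G^{-1}(y')\big)\le M\|y-y'\|,\qquad y,y'\in\mathbb B_b(0). \tag{6}$$

The symbol $C(T)$ denotes the continuous real functions on a compact Hausdorff space $T$, with the maximum norm. This includes $\mathbb R^N$ with the maximum norm, $\ell^\infty$ and $L^\infty$. For $u\in\Omega$, let $\Sigma(u)$ be the set of $x\in\Omega$ such that (1) holds with $x_k=u$ and $x_{k+1}=x$.

## 2. Main result

Set

$$\kappa=\frac{MK}{4(\alpha+2)},\qquad \sigma=\left(\frac{2(\alpha+1)}{MK}\right)^{\frac1{\alpha+1}},\qquad \nu=\frac{3-\alpha^2}{\alpha+1}\ge1 .$$

For $n\in\{1,\nu\}$, the function $\eta_n(s)=s(1-n\kappa s^{\alpha+1})^{1/n}$ is strictly increasing on $[0,\sigma]$ (Lemma 2.2). Define

$$R_n=\eta_n(\sigma),\qquad \theta_n(d)=\eta_n^{-1}(d)-d\quad(0\le d\le R_n),\qquad c_n(d)=\frac{\theta_n(d)}{d^{\alpha+2}}\quad(d>0).$$

Thus $R_1=R$, and $\theta_1(d)$ is the least nonnegative root of $t=\kappa(d+t)^{\alpha+2}$.

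**Theorem 2.1.** *Let $x^*$ solve (2), let (3) hold on an open convex neighborhood $\Omega$ of $x^*$, and let (6) hold. Take $n=1$ if one of the following conditions is satisfied, and $n=\nu$ otherwise:*

*(a) $\alpha=1$;*

*(b) $x^*$ is the only solution of (2) in $\mathbb B_{2a}(x^*)$;*

*(c) $Y=C(T)$.*

*Let $\delta$ satisfy*

$$0<\delta<R_n,\qquad \mathbb B_\delta(x^*)\subset\Omega,\qquad \theta_n(\delta)<\min\{a,Mb\}. \tag{7}$$

*Then:*

*(i) For every $u\in\mathbb B_\delta(x^*)$,*

$$\operatorname{dist}(x^*,\Sigma(u))\le\theta_n(\|u-x^*\|). \tag{8}$$

*(ii) For every $c>c_n(\delta)$, each $x_0\in\mathbb B_\delta(x^*)$ starts a sequence (1) that converges to $x^*$ and satisfies (4).*

*(iii) In case (b), for every $u\in\mathbb B_\delta(x^*)$ there are points $x\in\Sigma(u)\cap\mathbb B_a(x^*)$ with $\|x-u\|\le\delta+\theta_1(\delta)$, and all of them satisfy*

$$\|x-x^*\|\le\kappa\|x-u\|^{\alpha+2}\le\theta_1(\|u-x^*\|). \tag{9}$$

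Since $c_n(\delta)\to\kappa$ as $\delta\to0$, part (ii) gives the conclusion of [12, Theorem 2.1] for every $c>\kappa$. If $a\ge3\delta$, the rule in (iii) restricts only the length of the step, so it can be applied without knowing $x^*$.

For $n=1$ the dependence of the radius on $c>\kappa$ is explicit. By (11) below, for $\delta<R$ we have $c_1(\delta)<c$ exactly when $\delta$ is smaller than

$$\delta(c)=\beta\left(\frac{1-\beta}{\kappa}\right)^{\frac1{\alpha+1}},\qquad \beta=\max\left\{\Big(\frac\kappa c\Big)^{\frac1{\alpha+2}},\ \frac{\alpha+3}{2(\alpha+2)}\right\}. \tag{10}$$

For example, if $\alpha=1$, the value $c=\frac9{32}MK$ works on every ball of radius less than $\frac43(MK)^{-1/2}$ that satisfies (7). The proof in [12] requires $c>\frac5{12}MK$, and its radius stays below $0.68\,(MK)^{-1/2}$. There $M$ belongs to an auxiliary mapping that differs from $G$ by a function strictly stationary at $x^*$. By [6], the pseudo-Lipschitz constants of the two inverses have the same infimum as the neighborhoods shrink.

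The proof of Theorem 2.1 rests on three lemmas. We put $m=\nu+\alpha+1=2+\frac{2}{\alpha+1}\in[3,4)$ and

$$\varphi(s)=\kappa s^{\alpha+2},\qquad \ell(s)=\frac{MK}{2(\alpha+1)}s^{\alpha+1}=m\kappa s^{\alpha+1}.$$

Note that $\varphi'\le\ell$, $\ell(\sigma)=1$ and $\eta_1(s)=s-\varphi(s)$.

**Lemma 2.2.** *For $n\in\{1,\nu\}$, the function $\eta_n$ is strictly increasing on $[0,\sigma]$, and $\frac45R<R_n\le R$. On $(0,R_n]$ we have $\theta_n(d)<d$, and $c_n$ is increasing, with limit $\kappa$ at $0$.*

*Proof.* The derivative of $\eta_n^n$ is $ns^{n-1}\big(1-(n+\alpha+1)\kappa s^{\alpha+1}\big)$, which is positive on $(0,\sigma)$ because $n+\alpha+1\le m$. By Bernoulli's inequality,

$$R_n=\sigma(1-n/m)^{1/n}\le\sigma(1-1/m)=R.$$

Since $n/m\le3/4$, concavity of the logarithm gives $R_n\ge4^{-4/(3m)}\sigma$. The function $v\mapsto4^{-4v/3}/(1-v)$ decreases on $[\frac14,\frac13]$. Hence $R_n/R\ge\frac32\,4^{-4/9}>\frac45$. As $R\ge\frac23\sigma$, we also have $R_n>\sigma/2$.

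Let $s=d+\theta_n(d)$ and $\beta=d/s$. Then $\beta^n=1-n\kappa s^{\alpha+1}$, so $\beta$ decreases from $1$ to $R_n/\sigma>\frac12$ as $d$ increases. In particular $\theta_n(d)<d$. Moreover,

$$c_n(d)=\frac{\kappa}{\beta^{\alpha+2}}\cdot\frac{n(1-\beta)}{1-\beta^n}. \tag{11}$$

By convexity of $\beta^n$, the last factor is nonincreasing in $\beta$, and it tends to $1$ as $\beta\to1$. ∎

Next, define the defect of the method by

$$E(u,x)=f(u)+\tfrac12\big(\nabla f(u)+\nabla f(x)\big)(x-u)-f(x).$$

A point $x\in\Omega$ belongs to $\Sigma(u)$ if and only if $0\in G(x)+E(u,x)$.

**Lemma 2.3.** *Under (3), with $\Omega$ open and convex, all $u,x\in\Omega$ satisfy*

$$M\|E(u,x)\|\le\varphi(\|x-u\|),\qquad M\|\nabla_xE(u,x)\|\le\ell(\|x-u\|).$$

*Proof.* Put $h=x-u$ and $H(\tau)=\nabla^2f(u+\tau h)$. Integration by parts gives

$$E(u,x)=\int_0^1(\tau-\tfrac12)H(\tau)(h,h)\,d\tau=\int_0^{1/2}\tau\big[H(\tfrac12+\tau)-H(\tfrac12-\tau)\big](h,h)\,d\tau. \tag{12}$$

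Its norm is at most $K\|h\|^{\alpha+2}\int_0^{1/2}\tau(2\tau)^\alpha d\tau=\varphi(\|h\|)/M$. Using the symmetry of $\nabla^2f$, we also have

$$\nabla_xE(u,x)=\tfrac12\big[\nabla f(u)-\nabla f(x)+\nabla^2f(x)(h,\cdot)\big]=\tfrac12\int_0^1[H(1)-H(\tau)](h,\cdot)\,d\tau. \tag{13}$$

Its norm is at most $\frac K2\|h\|^{\alpha+1}\int_0^1(1-\tau)^\alpha d\tau=\ell(\|h\|)/M$. ∎

The pairing of points in (12), and the extremal functions $\xi_p$ of Section 3, come from the Korneichuk-Stechkin lemma [13]. A similar trapezoidal inequality, with a larger constant for $\alpha<1$, is used in [14]. The next lemma is a special case of the fixed point argument of Dontchev and Hager [6].

**Lemma 2.4.** *Assume (6), with $f$ continuous on $\Omega$. Let $\mathbb B_r(w)\subset\Omega\cap\mathbb B_a(x^*)$, and let $g:\mathbb B_r(w)\to\mathbb B_b(0)$ be Lipschitz with constant $\mu/M$, where $\mu<1$. Suppose that some $y\in G(w)\cap\mathbb B_b(0)$ satisfies*

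$$M\|y+g(w)\|<(1-\mu)r.$$

*Then $0\in G(z)+g(z)$ for some $z\in\mathbb B_r(w)$.*

*Proof.* Choose $M'>M$ with $\mu'=\mu M'/M<1$ and $M'\|y+g(w)\|\le(1-\mu')r$. Starting from $z_0=w$, (6) provides points $z_{j+1}\in G^{-1}(-g(z_j))$ with

$$\|z_1-z_0\|\le M'\|y+g(w)\|,\qquad \|z_{j+1}-z_j\|\le M'\|g(z_j)-g(z_{j-1})\|\le\mu'\|z_j-z_{j-1}\|.$$

They stay in $\mathbb B_r(w)$ and converge. The limit is a solution because $F$ has closed graph. ∎

For $\alpha<1$ the Lipschitz bound $\ell$ is larger than $\varphi'$, so a single application of Lemma 2.4 does not give the sharp estimate. We therefore switch the defect on gradually, as in classical continuation methods [15], and keep track of its size and its Lipschitz constant separately.

*Proof of Theorem 2.1.* Fix $u\in\mathbb B_\delta(x^*)$, and write $d=\|u-x^*\|$ and $E(x)=E(u,x)$. If $d=0$ then $x^*\in\Sigma(u)$, so in Steps 1–3 we assume $d>0$. Put $A=\min\{a,Mb,\delta\}$. By (7) and Lemma 2.2, $\theta_n(d)\le\theta_n(\delta)<A$. By Lemma 2.3, on a ball $\mathbb B_t(x^*)$ with $t<A$, the function $ME$ is bounded by $\varphi(d+t)$ and is Lipschitz with constant $\ell(d+t)$.

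*Step 1: proof of (8) for $n=\nu$.* This includes case (a), where $\nu=1$. Let $s^*=d+\theta_\nu(d)<\sigma$ and

$$\Lambda(s)=\frac{s^\nu-d^\nu}{\nu\kappa s^m}.$$

Then $\Lambda(d)=0$ and $\Lambda(s^*)=1$. Differentiating $s^m\Lambda(s)$ gives

$$\Lambda'\varphi+\Lambda\ell=1. \tag{14}$$

The product $\Lambda\ell=\frac m\nu\big(1-(d/s)^\nu\big)$ is increasing and equals $\ell(s^*)<1$ at $s^*$. Take $\bar s>s^*$ so close to $s^*$ that $\Lambda\ell<1$ on $[d,\bar s]$ and $\bar s-d<A$. By (14), $\Lambda$ is strictly increasing on $[d,\bar s]$, so $\Lambda(\bar s)>1$.

Put $\lambda=\Lambda/\Lambda(\bar s)$. Then $\lambda'\varphi+\lambda\ell$ is a constant smaller than $1$. Since $\varphi'\le\ell$, it follows that $(\lambda\varphi)'<1$, and therefore $\lambda(s)\varphi(s)\le s-d<Mb$ on $[d,\bar s]$.

Let $h=(\bar s-d)/N$ and $s_j=d+jh$. By uniform continuity, for large $N$,

$$\big(\lambda(s_{j+1})-\lambda(s_j)\big)\varphi(s_j)<\big(1-\lambda(s_{j+1})\ell(s_{j+1})\big)h,\qquad 0\le j<N. \tag{15}$$

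We construct $z_j\in\mathbb B_{jh}(x^*)$ with $0\in G(z_j)+\lambda(s_j)E(z_j)$, starting from $z_0=x^*$. Given $z_j$, apply Lemma 2.4 with

$$w=z_j,\quad r=h,\quad g=\lambda(s_{j+1})E,\quad y=-\lambda(s_j)E(z_j),\quad \mu=\lambda(s_{j+1})\ell(s_{j+1}).$$

The bound on $\lambda\varphi$ shows that $y$ and the values of $g$ lie in $\mathbb B_b(0)$, and (15) gives the remaining hypothesis. This produces $z_{j+1}$. As $\lambda(\bar s)=1$, we get $z_N\in\Sigma(u)$ with $\|z_N-x^*\|\le\bar s-d$. Letting $\bar s\downarrow s^*$ proves (8).

For Steps 2 and 3, put $t=\theta_1(d)$, and take any $t'>t$ with $t'<A$ and $d+t'<\sigma$. Since $\eta_1$ is strictly increasing,

$$\varphi(d+t')<t',\qquad \mu:=\ell(d+t')<1. \tag{16}$$

In particular, $E$ maps $\mathbb B_{t'}(x^*)$ into $\mathbb B_b(0)$.

*Step 2: case (b).* We first note that

$$z\in\mathbb B_a(x^*),\quad y\in G(z),\quad M\|y\|<A\quad\Longrightarrow\quad\|z-x^*\|\le M\|y\|. \tag{17}$$

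Indeed, (6) gives $\operatorname{dist}(z,G^{-1}(0))\le M\|y\|<a$, and by (b) the only solution within distance $a$ of $z$ is $x^*$.

Choose $N$ with $t'/N<(1-\mu)(t'-t)$. We construct $z_j\in\mathbb B_t(x^*)$ with $0\in G(z_j)+\frac jNE(z_j)$, starting from $z_0=x^*$. Lemma 2.4, with $w=z_j$, $r=t'-t$, $g=\frac{j+1}NE$ and $y=-\frac jNE(z_j)$, gives a point $z_{j+1}\in\mathbb B_{t'}(x^*)$ that solves the next inclusion.

Let $\rho=\|z_{j+1}-x^*\|$. By (17), $\rho\le\varphi(d+\rho)$, that is, $\eta_1(d+\rho)\le d$. As $d+\rho<\sigma$, this forces $\rho\le t$, and the induction continues. Finally $z_N\in\Sigma(u)\cap\mathbb B_t(x^*)$, which proves (8) and the existence claim in (iii).

Now let $x$ be any point as in (iii), allowing $d=0$, and put $s=\|x-u\|$. Then $s<\sigma$ and $M\|E(x)\|\le\varphi(s)\le\theta_1(\delta)<A$. So (17) gives $\|x-x^*\|\le\varphi(s)$. Hence $s\le d+\varphi(s)$, which implies $s\le d+\theta_1(d)$ and $\varphi(s)\le\theta_1(d)$. This proves (9).

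*Step 3: case (c).* For $r\ge0$, let $\Pi_r$ truncate a function in $C(T)$ pointwise to $[-r,r]$. Then

$$\|\Pi_ry-\Pi_{r'}y'\|\le\max\{|r-r'|,\|y-y'\|\}. \tag{18}$$

Let $\rho=\varphi(d+t')/M$. By (16) we can choose $M'>M$ with $M'\rho<t'$ and $\mu M'\le M$. Put $h=\rho/N$, $z_0=x^*$ and $y_0=0$. For $0\le j<N$, choose

$$y_{j+1}=-\Pi_{(j+1)h}E(z_j),\qquad z_{j+1}\in G^{-1}(y_{j+1}),\qquad \|z_{j+1}-z_j\|\le M'h.$$

These choices are possible by (6) and induction. Indeed, the points $z_j$ stay in $\mathbb B_{M'\rho}(x^*)$, the points $y_j$ stay in $\mathbb B_b(0)$, we have $\|y_1-y_0\|\le h$, and (18) gives

$$\|y_{j+1}-y_j\|\le\max\{h,\ \mu M'h/M\}=h\qquad(j\ge1).$$

At the last stage the truncation has no effect, so $y_N=-E(z_{N-1})$ and $M\|y_N+E(z_N)\|\le\mu M'h$. For large $N$, Lemma 2.4 applies with $w=z_N$, $y=y_N$, $g=E$ and $r=t'-M'\rho$. It gives a point of $\Sigma(u)\cap\mathbb B_{t'}(x^*)$. Letting $t'\downarrow t$ proves (8).

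*Step 4: proof of (ii).* Since $\theta_n(\delta)<\delta$, there is $c'\in(c_n(\delta),c]$ with $c'\delta^{\alpha+1}<1$. If $0<\|x_k-x^*\|\le\delta$, then (8) and the monotonicity of $c_n$ give $x_{k+1}\in\Sigma(x_k)$ with

$$\|x_{k+1}-x^*\|\le c'\|x_k-x^*\|^{\alpha+2}\le c'\delta^{\alpha+1}\|x_k-x^*\|.$$

If $x_k=x^*$, take $x_{k+1}=x^*$. The assertion follows by induction. ∎

## 3. Optimality of the bounds

Fix $M$, $K$ and $\alpha$. Call a problem (2) *global* if (3) holds with $\Omega=X$, (6) holds for all $a,b>0$, the solution $x^*$ is unique, and $Y$ is a space $C(T)$. For such a problem, Theorem 2.1 applies with $n=1$ and any $\delta\in(0,R)$.

**Theorem 3.1.** *(i) For every $d\in(0,R)$ there are a global problem with $X=Y=\mathbb R$ and a point $u$ with $|u-x^*|=d$ such that $\operatorname{dist}(x^*,\Sigma(u))=\theta_1(d)$.*

*(ii) For every $d>R$ there are a global problem and a point $u$ with $\|u-x^*\|=d$ such that $\Sigma(u)=\emptyset$. One may take $X=\mathbb R^2$ with the maximum norm and $Y$ finite-dimensional. Alternatively, one may take $X$ to be the space of convergent sequences and $G^{-1}$ single-valued.*

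Consequently, neither $\kappa$ nor $\theta_1$ can be lowered, and neither $R$ nor the radius (10) can be enlarged.

The proof uses the following lemma. It combines Strother's example of a circle with a moving gap [17] with standard constructions from metric fixed point theory [9].

**Lemma 3.2.** *Let $L>1$ and $r_1<r_2$, and let $T$ be a two-point set or $\mathbb N\cup\{\infty\}$. Put $Q=\{x\in C(T):r_1\le x\le r_2\}$. There is a mapping $\Phi:Q\to2^Q$ with nonempty compact values that is $L$-Lipschitz for the Hausdorff distance and has no fixed point. In the second case $\Phi$ is single-valued.*

*Proof.* For $T=\mathbb N\cup\{\infty\}$, let $p_1,p_2,\dots$ alternate between $r_1$ and $r_2$, and put

$$\Phi(x)(i)=(1-1/i)\,x(i)+p_i/i,\qquad \Phi(x)(\infty)=x(\infty).$$

This mapping is nonexpansive. A fixed point would satisfy $x(i)=p_i$ for all $i$, and so would not converge.

For a two-point set, rescale $Q$ to $[-1,1]^2$. Let $|\cdot|$ be the Euclidean norm and $\angle\in[0,\pi]$ the angle between two vectors. Define

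$$\Psi(z)=\{w:\ |w|=1,\ \angle(w,z)\ge|z|-\tfrac12\},$$

with $\Psi(0)$ the whole unit circle. This mapping has no fixed point.

If $w\in\Psi(z)\setminus\Psi(z')$, then $|z'|>\frac12$. For $z\ne0$, the distance from $w$ to $\Psi(z')$ is at most

$$|z'|-\tfrac12-\angle(w,z')\le|z'|-|z|+\angle(z,z')\le(1+2\pi)|z-z'|,$$

because $\angle(z,z')\le\pi|z-z'|/|z'|$. For $z=0$ it is at most $|z'|$. So $\Psi$ is Lipschitz for the maximum norm, with some constant $L_0$.

The mapping $\Phi(z)=(1-\varepsilon)z+\varepsilon\Psi(z)$ has no fixed point either. Its Lipschitz constant is at most $1-\varepsilon+\varepsilon L_0$, which is less than $L$ for small $\varepsilon>0$. ∎

*Proof of Theorem 3.1.* For a scalar function $\xi$, write $E_\xi$ for its defect. For $p\in\mathbb R$, choose $\xi_p$ with

$$\xi_p''(r)=2^{\alpha-1}K\operatorname{sgn}(r-p)\,|r-p|^\alpha.$$

It satisfies (3) on $\mathbb R$, since $r^\alpha+r'^{\,\alpha}\le2^{1-\alpha}(r+r')^\alpha$ for $r,r'\ge0$. By (12),

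$$ME_{\xi_p}(-d,r)=\varphi(d+r)\qquad\text{if } r\ge0 \text{ and } p=\tfrac{r-d}2. \tag{19}$$

(i) Let $t=\theta_1(d)$, $f=\xi_{(t-d)/2}$, $F(x)=\{-x/M-f(x)\}$, $x^*=0$ and $u=-d$. Then $G(x)=\{-x/M\}$, so the problem is global, and $\Sigma(u)$ consists of the solutions of $x=ME(u,x)$. By (19), $x=t$ is one of them. It is the only one in $[-t,t]$, where $ME(u,\cdot)$ has Lipschitz constant $\ell(d+t)<1$.

(ii) If $r\ge0$ and $d+r\le\sigma$, then $\eta_1(d+r)\le R<d$, so $\varphi(d+r)>r$. The last inequality also holds at $r=0$. By continuity, we can choose $0<r_1<r_2$ such that

$$L:=\ell(d+r_1)>1,\qquad \varphi(d+r)>r\quad\text{on }[0,r_2].$$

By (19) and compactness, finitely many of the functions $\xi_p$, say $\zeta_1,\dots,\zeta_N$, satisfy

$$M\max_{1\le j\le N}|E_{\zeta_j}(-d,r)|>r,\qquad 0\le r\le r_2. \tag{20}$$

Choose one more function $\zeta_0$, with $\zeta_0''(r)=-K(r_1-r)_+^\alpha$. It also satisfies (3). By (13), the function $\Gamma(r)=ME_{\zeta_0}(-d,r)$ has, for $r\ge r_1$, the constant derivative

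$$\Gamma'(r)=\frac{MK}2\int_{-d}^{r_1}(r_1-\tau)^\alpha\,d\tau=L.$$

For $v\in\mathbb R$, let $\chi(v)$ be the point of $[r_1,r_2]$ nearest to $r_1+(v-\Gamma(r_1))/L$. Then $\chi$ is $1/L$-Lipschitz, and $\chi(\Gamma(r))=r$ on $[r_1,r_2]$.

Take $T$, $Q$ and $\Phi$ from Lemma 3.2. Let $X=C(T)$ and $Y=X^{N+1}=C(T\times\{0,\dots,N\})$, and put

$$f(x)=(\zeta_0\circ x,\dots,\zeta_N\circ x).$$

Then $\nabla^2f(x)(v,w)=\big((\zeta_j''\circ x)\,vw\big)_j$, so (3) holds on $X$. For $y=(y_0,\dots,y_N)\in Y$, define

$$S(y)=\Big\{\min(w,M\|y\|):\ w\in\Phi\big(\chi\circ(-My_0)\big)\Big\},$$

where the minimum is taken pointwise on $T$. We have

$$\|\min(w,\gamma)-\min(w',\gamma')\|\le\max\{\|w-w'\|,|\gamma-\gamma'|\}\qquad(\gamma,\gamma'\in\mathbb R).$$

Hence $S$ is $M$-Lipschitz for the Hausdorff distance. Its values are nonempty and compact, so its graph is closed. Also $S(0)=\{0\}$. Therefore

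$$F(x)=\{y-f(x):\ x\in S(y)\}$$

defines a global problem with $G^{-1}=S$ and $x^*=0$.

Let $u$ be the constant function $-d$, and suppose that $x\in\Sigma(u)$. Then $x\in S(-E(u,x))$, that is,

$$x=\min\big(w,M\|E(u,x)\|\big)\qquad\text{for some } w\in\Phi(\chi\circ\Gamma\circ x).$$

In particular $0\le x\le r_2$. By (20), $M\|E(u,x)\|>x(\tau)$ for every $\tau\in T$, so $x=w\in Q$. But then $\chi\circ\Gamma\circ x=x$, and so $x\in\Phi(x)$. This contradicts Lemma 3.2. ∎

The examples in (ii) use either a multivalued inverse or infinite dimension. When both are excluded, the radius changes. The function $\eta_1$ is in fact strictly increasing up to $\sigma^\sharp=(4/(MK))^{1/(\alpha+1)}$, where it attains its maximum

$$R^\sharp=\frac{\alpha+1}{\alpha+2}\left(\frac4{MK}\right)^{\frac1{\alpha+1}}.$$

So $\theta_1$ extends to $[0,R^\sharp]$. We have $R^\sharp=R$ for $\alpha=1$, and $R^\sharp>R$ for $\alpha<1$.

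**Theorem 3.3.** *Let $X$ be finite-dimensional, and let (3) hold on an open convex neighborhood $\Omega$ of $x^*$. Suppose that $G^{-1}$ has an $M$-Lipschitz selection $S$ on $\mathbb B_b(0)$ with $S(0)=x^*$. Let $0<\delta\le R^\sharp$, with $\mathbb B_\delta(x^*)\subset\Omega$ and $\theta_1(\delta)\le Mb$. Then every $x_0\in\mathbb B_\delta(x^*)$ starts a sequence (1) with*

$$\|x_{k+1}-x^*\|\le\theta_1(\|x_k-x^*\|)\le\frac{\|x_k-x^*\|}{\alpha+1}.$$

*In particular, (4) holds with $c=\kappa\big(\frac{\alpha+2}{\alpha+1}\big)^{\alpha+2}$.*

*For every $d>R^\sharp$ there are a global problem, with $X=\mathbb R$, $Y$ finite-dimensional and $G^{-1}$ single-valued, and a point $u$ with $|u-x^*|=d$ and $\Sigma(u)=\emptyset$.*

*Proof.* Let $d=\|u-x^*\|\le\delta$ and $t=\theta_1(d)$. Since $\varphi'(d+t)\le1$, we have $t=\varphi(d+t)\le(d+t)/(\alpha+2)$. Thus $t\le d/(\alpha+1)$, which also gives the stated value of $c$. By Lemma 2.3, the continuous function $x\mapsto S(-E(u,x))$ maps $\mathbb B_t(x^*)$ into itself. Brouwer's theorem gives a fixed point, which belongs to $\Sigma(u)$. The first assertion follows by induction.

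If $d>R^\sharp$, then $\varphi(d+r)>r$ for all $r\ge0$. By (12), $E_{\xi_{-d}}(-d,r)$ is a positive multiple of $(d+r)^{\alpha+2}$, so $ME_{\xi_{-d}}(-d,r)>r$ for large $r$. Together with (19) and compactness, this gives functions $\zeta_1,\dots,\zeta_N$ for which the inequality in (20) holds for all $r\ge0$.

Take $Y=\mathbb R^N$ with the maximum norm, $f=(\zeta_1,\dots,\zeta_N)$ and $F(x)=\{y-f(x):M\|y\|=x\}$. Then $G^{-1}(y)=\{M\|y\|\}$ and $x^*=0$. A point of $\Sigma(-d)$ would satisfy $x=M\|E(-d,x)\|$, which is impossible. ∎

**Remark 3.4.** The right side of (3) may be replaced by $\omega(\|x-x'\|)$, where $\omega$ is continuous, concave and nondecreasing on $[0,\infty)$ and vanishes only at $0$. Put

$$\varphi(s)=\frac M4\int_0^s r\,\omega(r)\,dr,\qquad \ell(s)=\frac M2\int_0^s\omega(r)\,dr.$$

Define $\sigma$ by $\ell(\sigma)=1$, let $R=\sigma-\varphi(\sigma)$, and let $\theta_1(d)$ be the least nonnegative root of $t=\varphi(d+t)$. Then Theorem 2.1(i), in cases (b) and (c), and Theorem 3.1 hold with the same proofs.

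Indeed, (12) and (13) again give Lemma 2.3. Concavity gives $\varphi'\le\ell$, so $s-\varphi(s)$ is strictly increasing on $[0,\sigma]$. The inequality $\varphi(s)<s\varphi'(s)/2$ gives $\theta_1(d)<d$. In the examples one takes $\xi_p''(r)=\frac12\operatorname{sgn}(r-p)\,\omega(2|r-p|)$ and $\zeta_0''(r)=-\omega((r_1-r)_+)$.
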